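\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\paa}{p_{\mathrm{aa}}}
\newcommand{\ppage}{p_{\mathrm{page}}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\alg}[1]{{\small\textsf{#1}}}
\allowdisplaybreaks

\title{A Short Analysis of Compression and Variance Reduction\\ in the Partial Participation Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorems of Tyurin and Richt\'arik for \alg{DASHA-PP}, a nonconvex distributed method with variance reduction, compression, and partial participation. The proof starts from an exact identity: the compression errors accumulated by different nodes are orthogonal in expectation, however their participation is correlated. The rest is three scalar recursions, which do not depend on the gradient oracle and are summed one at a time, with no Lyapunov function. We recover the theorems for the gradient, finite-sum, and stochastic settings under the original assumptions, and every constant is the same or better.
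\end{abstract}

\section{Introduction}

A federated learning method has to cope with expensive gradients, slow links, and nodes that are often offline \citep{mcmahan,kairouz}. The method \alg{DASHA-PP} of \citet{dashapp} addresses all three. Suppose that each node is available with probability $p$. Then, with suitable parameters and up to smoothness constants, its oracle and communication complexities are within a factor $1/p$ of those of its full participation counterpart. No bound on the dissimilarity of the nodes is needed.

The method takes a few lines to state, but its analysis is long. For each gradient oracle, it derives a new system of recursions and balances them in a Lyapunov function with four or five error terms. We show that one short argument proves all of these guarantees.

\section{Optimization Problem}

The task is to minimize $f(x) := \frac1n\sum_{i=1}^n f_i(x)$ over $x\in\R^d$, where node $i\in[n]$ holds the possibly nonconvex function $f_i$ and talks to a server. A random point $\widehat x$ is an $\varepsilon$-solution if $\E\norm{\nabla f(\widehat x)}^2\le\varepsilon$. Assumptions \ref{a:lower}--\ref{a:pp} below are those of \citet{dashapp}, in the same order.

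\medskip\noindent
1.\ \textbf{Gradient Setting.} Node $i$ can evaluate $\nabla f_i$. The first three assumptions are shared by all settings.
\begin{assumption}\label{a:lower}
The function $f$ is bounded below by $f^*\in\R$.
\end{assumption}
\begin{assumption}\label{a:L}
The gradient $\nabla f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:Li}
Each $\nabla f_i$ is $L_i$-Lipschitz. We write $\Lh^2 := \frac1n\sum_{i=1}^n L_i^2$.
\end{assumption}

\noindent
2.\ \textbf{Finite-Sum Setting.} Here $f_i=\frac1m\sum_{j=1}^m f_{ij}$, and node $i$ evaluates the gradients $\nabla f_{ij}$.
\begin{assumption}\label{a:Lmax}
Each $\nabla f_{ij}$ is $L_{\max}$-Lipschitz.
\end{assumption}

\noindent
3.\ \textbf{Stochastic Setting.} Here $f_i(x)=\E_{\xi\sim\mathcal D_i} f_i(x;\xi)$, and node $i$ evaluates $\nabla f_i(\cdot\,;\xi)$ at samples $\xi\sim\mathcal D_i$. The next two assumptions hold for all $i\in[n]$ and $x,y\in\R^d$.
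\begin{assumption}\label{a:var}
$\E_\xi\nabla f_i(x;\xi)=\nabla f_i(x)$ and $\E_\xi\norm{\nabla f_i(x;\xi)-\nabla f_i(x)}^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{a:mss}
$\E_\xi\norm{\nabla f_i(x;\xi)-\nabla f_i(y;\xi)}^2\le L_\sigma^2\norm{x-y}^2$.
\end{assumption}

\subsection{Unbiased Compressors}
Node $i$ passes its messages through a random map $\cC_i:\R^d\to\R^d$.
\begin{assumption}\label{a:comp}
The maps $\cC_1,\dots,\cC_n$ are independent, and for all $x\in\R^d$ they satisfy $\E\,\cC_i(x)=x$ and $\E\norm{\cC_i(x)-x}^2\le\omega\norm{x}^2$.
\end{assumption}

\subsection{Partial Participation Assumptions}\label{s:pp}
Let $\chi_i^t=1$ if node $i$ takes part in round $t$, and $\chi_i^t=0$ otherwise.
\begin{assumption}\label{a:pp}
The vectors $\chi^t=(\chi_i^t)_{i\in[n]}$ are independent across rounds, $\E\chi_i^t=p\in(0,1]$, and $\E[\chi_i^t\chi_j^t]=\paa$ for $i\ne j$, where $0\le\paa\le p^2$.
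\end{assumption}
Our $p$ is the $p_{\mathrm a}$ of \citet{dashapp}. As in that paper, every round uses fresh randomness: the participation vector, the compressors, the mini-batches of the nodes, and the \alg{PAGE} coin are independent of each other and of the past. In the analysis, idle nodes also draw a mini-batch and a compressor, and then discard them. This does not change the iterates.

\section{Motivation and Related Work}

Our goal is a simpler proof for an existing method, so we review the literature by proof technique (see also Table~\ref{t:cmp}).

\medskip\noindent\textbf{1. Variance reduction of stochastic gradients}\\
The estimators in \alg{DASHA-PP} descend from \alg{PAGE} \citep{page} and \alg{STORM} \citep{storm}. We use the descent inequality of \citet{page}. Summing an error recursion over time, in place of building a Lyapunov function, is a standard device; \citet{jiang} give a recent example with compression. Covering many estimators by one parametric assumption is also an established idea \citep{unified,shestakov}.

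\medskip\noindent\textbf{2. Compressed communication}\\
\alg{DASHA} \citep{dasha} removes the uncompressed rounds of \alg{MARINA} \citep{marina}. Its analysis splits the error into a compression part and an oracle part, and we keep this split. It follows the compression error twice, at the server and at the nodes. The later treatment of \alg{DASHA} by \citet{shestakov} also uses both sequences. It is well known that the noises of independent compressors are orthogonal \emph{within one round} \citep[see, e.g.,][]{he}. We use the fact that the \emph{accumulated} errors remain orthogonal, so that the two sequences are proportional.

\medskip\noindent\textbf{3. Partial participation}\\
The closest work is \citet{dashapp}, which contains the algorithm, the choice of the momenta, and the only earlier proof of the theorems that we know. Our one-step estimates for the oracle part are oracle-free versions of estimates in its Lemmas 1 and 7--10, and our single-node compression estimate is in its Lemma 5. We prove all of them here. Describing a sampling by its covariance matrix follows \citet{horvath}. Covariances between clients are also tracked, for \alg{SCAFFOLD}, by \citet{mangold}.

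\begin{table}[t]
\centering\small
\caption{The two analyses of the four variants of \alg{DASHA-PP}. The last four rows list the two numerical constants under the square root in the stepsize condition (smaller is better).}
\label{t:cmp}
\medskip
\begin{tabular}{lcc}
\toprule
 & \citet{dashapp} & This paper\\
\midrule
Recursions for the compression error & 2 & 1\\
Recursions for the oracle error & 2 or 3 per variant & 2 in total\\
Lyapunov weights to be chosen & 4 or 5 per variant & none\\
Work specific to a variant & a lemma and a Lyapunov argument & one variance bound\\
\midrule
Gradient & $48,\ 16$ & $16,\ 16$\\
\alg{PAGE} & $48,\ 16$ & $16,\ 16$\\
\alg{FINITE-MVR} & $148,\ 72$ & $48,\ 48$\\
\alg{MVR} & $48,\ 12$ & $24,\ 12$\\
\bottomrule
\end{tabular}
\end{table}

\section{Contributions}

\noindent$\bullet$ We show that the accumulated compression errors of different nodes are \emph{exactly orthogonal} in expectation (Lemma~\ref{l:comp}). Compression can therefore be analyzed on a single node, with no sampling lemma and no reference to $\paa$.

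\smallskip\noindent$\bullet$ We bound the total size of the increments computed by the nodes with \emph{absolute constants} (Lemma~\ref{l:inc}). This one bound controls both parts of the error and replaces the Lyapunov functions. Applied to single data points, it also handles the gradient table of \alg{FINITE-MVR}.

\smallskip\noindent$\bullet$ We obtain the main results of \citet{dashapp}, their Theorems 2--4, \emph{at full strength}. The same argument gives their Theorem 7 on \alg{FINITE-MVR} and their Theorems 8--10 under the Polyak-\L ojasiewicz condition. We do not treat \alg{DASHA-PP-SYNC-MVR}, a separate method from their appendix, and we do not improve the order of any rate.

\section{Algorithm Description and Main Ideas of the Proof}\label{s:alg}

Algorithm~\ref{alg} recalls the method. Node $i$ keeps an estimate $h_i^t$ of $\nabla f_i(x^t)$, and an estimate $g_i^t$ of $h_i^t$ built from compressed messages. The server can maintain the average $g^t$ from these messages.

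\begin{algorithm}[h]
\caption{\alg{DASHA-PP} \citep{dashapp}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in\R^d$, stepsize $\gamma>0$, momenta $a,b\in(0,1]$, vectors $g_i^0,h_i^0\in\R^d$, horizon $T\ge1$
\FOR{$t=0,\dots,T-1$}
\STATE $x^{t+1}=x^t-\gamma g^t$, where $g^t=\frac1n\sum_{i=1}^n g_i^t$
\STATE $h_i^{t+1}=h_i^t+\frac{\chi_i^t}{p}\,k_i^{t+1}$ for all $i\in[n]$
\STATE $g_i^{t+1}=g_i^t+\chi_i^t\,\cC_i\big(\frac1p k_i^{t+1}-\frac ap(g_i^t-h_i^t)\big)$ for all $i\in[n]$
\ENDFOR
\STATE \textbf{Output:} $\widehat x^T$, a uniformly random element of $(x^0,\dots,x^{T-1})$
\end{algorithmic}
\end{algorithm}

The variants differ in the increment $k_i^{t+1}$. Let $B$ be the batch size, and put
\[
\delta_i^t:=\nabla f_i(x^{t+1})-\nabla f_i(x^t),\qquad
e_i^t:=h_i^t-\nabla f_i(x^t),\qquad
u_i^t:=g_i^t-h_i^t .
\]
We call $e_i^t$ the \emph{oracle error} and $u_i^t$ the \emph{compression error}. In the finite-sum setting, we also put $\delta_{ij}^t:=\nabla f_{ij}(x^{t+1})-\nabla f_{ij}(x^t)$.

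\begin{itemize}
\item \textbf{Gradient:} $k_i^{t+1}=\delta_i^t-be_i^t$.
\item \textbf{PAGE:} all nodes share one coin. With probability $\ppage$, they take $k_i^{t+1}=\delta_i^t-\frac{b}{\ppage}e_i^t$. Otherwise $k_i^{t+1}=\frac1B\sum_{j\in I_i^t}\delta_{ij}^t$, where $I_i^t$ consists of $B$ uniform draws from $[m]$ with replacement.
\item \textbf{FINITE-MVR:} node $i$ stores vectors $h_{ij}^t$, $j\in[m]$, whose average is $h_i^t$. It draws a uniform $B$-element subset $I_i^t$ of $[m]$. With $s_{ij}^t:=\delta_{ij}^t-b(h_{ij}^t-\nabla f_{ij}(x^t))$, it takes
\begin{equation}\label{e:table}
k_i^{t+1}=\frac1B\sum_{j\in I_i^t}s_{ij}^t,\qquad
h_{ij}^{t+1}=h_{ij}^t+\frac{\chi_i^t\,\mathbf 1\{j\in I_i^t\}}{pB/m}\,s_{ij}^t .
\end{equation}
\item \textbf{MVR:} $k_i^{t+1}=\frac1B\sum_{j=1}^B\big(\nabla f_i(x^{t+1};\xi_{ij}^{t+1})-(1-b)\nabla f_i(x^t;\xi_{ij}^{t+1})\big)-bh_i^t$, with i.i.d.\ $\xi_{ij}^{t+1}\sim\mathcal D_i$.
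\end{itemize}

\citet{dashapp} point to the coupling of $g_i^t$ and $h_i^t$ through participation as a main difficulty of the analysis. To remove it, subtract line 4 from line 5 before taking any expectation:
\begin{equation}\label{e:u}
u_i^{t+1}=\Big(1-\frac ap\chi_i^t\Big)u_i^t+\chi_i^t\zeta_i^t,
\qquad \zeta_i^t:=\cC_i(y_i^t)-y_i^t,\qquad y_i^t:=\frac{k_i^{t+1}-au_i^t}{p}.
\end{equation}
The error is multiplied by a fresh scalar and receives centered noise from the node's own compressor. Hence a round only \emph{rescales} $\E\inp{u_i^t}{u_j^t}$ for $i\neq j$. This quantity starts at zero, so it stays at zero, although the errors depend on each other through the iterates.

The second idea is that all four increments have the form $\delta_i^t-\beta^te_i^t+\text{noise}$, where the momentum $\beta^t$ may be random and has mean $b$. Both errors at the server are driven only by the size of these increments. Summed over time, this size is at most an absolute constant times that of the vectors $\delta_i^t$, the noise, and the initial error. The $\delta_i^t$ are in turn bounded by the step lengths, which the descent inequality absorbs.

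\section{Theorems}\label{s:thm}

Throughout this section, Assumptions \ref{a:lower}, \ref{a:L}, \ref{a:Li}, \ref{a:comp} and \ref{a:pp} hold, and
\[
a=\frac{p}{2\omega+1},\qquad
\Delta_0:=f(x^0)-f^*,\qquad
W:=\frac{\omega(2\omega+1)}{np^2},\qquad
q:=1-\frac{\paa}{p}\in[0,1].
\]
The proofs are in Section~\ref{s:proofs}, and the Polyak-\L ojasiewicz case is in Section~\ref{s:pl}.

\subsection{Gradient Setting}

\begin{theorem}\label{t:grad}
Run the gradient variant with $b=\frac{p}{2-p}$, $g_i^0=h_i^0=\nabla f_i(x^0)$, and
\[
\gamma\le\Big(L+\Big[16W+\frac{16q}{np^2}\Big]^{1/2}\Lh\Big)^{-1}.
\]
Then $\E\norm{\nabla f(\widehat x^T)}^2\le\frac{2\Delta_0}{\gamma T}$.
\end{theorem}

Theorem 2 of \citet{dashapp} is this statement with $48W$ in place of $16W$. With the largest stepsize, an $\varepsilon$-solution takes $\cO\big(\frac{\Delta_0}{\varepsilon}\big[L+\frac{\omega+1}{p\sqrt n}\Lh\big]\big)$ rounds.

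\subsection{Finite-Sum Setting}

\begin{theorem}\label{t:page}
Let Assumption~\ref{a:Lmax} hold. Run the \alg{PAGE} variant with $\ppage\in(0,1]$, $b=\frac{\ppage\,p}{2-p}$, $g_i^0=h_i^0=\nabla f_i(x^0)$, and
\[
\gamma\le\bigg(L+\bigg[16W\Big(\Lh^2+\frac{(1-\ppage)L_{\max}^2}{B}\Big)
+\frac{16}{np^2\ppage}\Big(q\Lh^2+\frac{(1-\ppage)L_{\max}^2}{B}\Big)\bigg]^{1/2}\bigg)^{-1}.
\]
Then $\E\norm{\nabla f(\widehat x^T)}^2\le\frac{2\Delta_0}{\gamma T}$.
\end{theorem}

\begin{theorem}\label{t:fmvr}
Let Assumption~\ref{a:Lmax} hold. Run the \alg{FINITE-MVR} variant with $b=\frac{pB/m}{2-pB/m}$, $h_{ij}^0=\nabla f_{ij}(x^0)$, $g_i^0=h_i^0=\nabla f_i(x^0)$, and
\[
\gamma\le\bigg(L+\bigg[48W\Big(\Lh^2+\frac{L_{\max}^2}{B}\Big)
+\frac{48m}{np^2B}\Big(q\Lh^2+\frac{L_{\max}^2}{B}\Big)\bigg]^{1/2}\bigg)^{-1}.
\]
Then $\E\norm{\nabla f(\widehat x^T)}^2\le\frac{2\Delta_0}{\gamma T}$.
\end{theorem}

These statements contain Theorems 3 and 7 of \citet{dashapp}, whose constants are listed in Table~\ref{t:cmp}.

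\subsection{Stochastic Setting}

\begin{theorem}\label{t:mvr}
Let Assumptions~\ref{a:var} and \ref{a:mss} hold. Run the \alg{MVR} variant with $b\in\big(0,\frac{p}{2-p}\big]$, arbitrary $g_i^0=h_i^0$, and
\[
\gamma\le\bigg(L+\bigg[24W\Big(\Lh^2+\frac{(1-b)^2L_\sigma^2}{B}\Big)
+\frac{12}{npb}\Big(q\Lh^2+\frac{(1-b)^2L_\sigma^2}{B}\Big)\bigg]^{1/2}\bigg)^{-1}.
\]
Then, with $h^0:=\frac1n\sum_{i=1}^n h_i^0$,
\begin{align*}
\E\norm{\nabla f(\widehat x^T)}^2
&\le\frac1T\bigg[\frac{2\Delta_0}{\gamma}+\frac2b\norm{h^0-\nabla f(x^0)}^2
+\Big(8bW+\frac{4q}{np}\Big)\frac1n\sum_{i=1}^n\norm{h_i^0-\nabla f_i(x^0)}^2\bigg]\\
&\quad+\Big(24b^2W+\frac{12b}{np}\Big)\frac{\sigma^2}{B}.
\end{align*}
\end{theorem}

Theorem 4 of \citet{dashapp} has $48W$, $32bW$ and $48b^2W$ where we have $24W$, $8bW$ and $24b^2W$, and is otherwise the same. The oracle and communication complexities in that paper (its Corollaries 1--4) come from substituting parameters into the theorems, so they carry over unchanged.

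\begin{thebibliography}{99}\small

\bibitem[Cutkosky and Orabona(2019)]{storm}
Cutkosky, A. and Orabona, F. (2019).
Momentum-based variance reduction in non-convex SGD.
In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Gorbunov et~al.(2021)]{marina}
Gorbunov, E., Burlachenko, K., Li, Z., and Richt\'arik, P. (2021).
MARINA: Faster non-convex distributed learning with compression.
In \emph{International Conference on Machine Learning}.

\bibitem[He et~al.(2023)]{he}
He, Y., Huang, X., and Yuan, K. (2023).
Unbiased compression saves communication in distributed optimization: When and how much?
\emph{arXiv:2305.16297}.

\bibitem[Horv\'ath and Richt\'arik(2019)]{horvath}
Horv\'ath, S. and Richt\'arik, P. (2019).
Nonconvex variance reduced optimization with arbitrary sampling.
In \emph{International Conference on Machine Learning}.

\bibitem[Jiang et~al.(2026)]{jiang}
Jiang, W., Li, Z., and Zhang, L. (2026).
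Revisiting distributed sign-based variance reduction.
\emph{arXiv:2609.18656}.

\bibitem[Kairouz et~al.(2021)]{kairouz}
Kairouz, P., McMahan, H.~B., et~al. (2021).
Advances and open problems in federated learning.
\emph{Foundations and Trends in Machine Learning}, 14(1--2):1--210.

\bibitem[Li et~al.(2021)]{page}
Li, Z., Bao, H., Zhang, X., and Richt\'arik, P. (2021).
PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization.
In \emph{International Conference on Machine Learning}.

\bibitem[Li and Richt\'arik(2020)]{unified}
Li, Z. and Richt\'arik, P. (2020).
A unified analysis of stochastic gradient methods for nonconvex federated optimization.
\emph{arXiv:2006.07013}.

\bibitem[Mangold et~al.(2025)]{mangold}
Mangold, P., Durmus, A., Dieuleveut, A., and Moulines, E. (2025).
Scaffold with stochastic gradients: New analysis with linear speed-up.
\emph{arXiv:2503.07594}.

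\bibitem[McMahan et~al.(2017)]{mcmahan}
McMahan, B., Moore, E., Ramage, D., Hampson, S., and Ag\"uera y Arcas, B. (2017).
Communication-efficient learning of deep networks from decentralized data.
In \emph{Artificial Intelligence and Statistics}.

\bibitem[Shestakov et~al.(2025)]{shestakov}
Shestakov, A., Parfenov, V., and Beznosikov, A. (2025).
Unified theory of adaptive variance reduction.
\emph{arXiv:2511.04569}.

\bibitem[Tyurin and Richt\'arik(2023a)]{dashapp}
Tyurin, A. and Richt\'arik, P. (2023a).
A computation and communication efficient method for distributed nonconvex problems in the partial participation setting.
In \emph{Advances in Neural Information Processing Systems}. arXiv:2205.15580.

\bibitem[Tyurin and Richt\'arik(2023b)]{dasha}
Tyurin, A. and Richt\'arik, P. (2023b).
DASHA: Distributed nonconvex optimization with communication compression and optimal oracle complexity.
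In \emph{International Conference on Learning Representations}. arXiv:2202.01268.

\end{thebibliography}

\appendix

\section{Auxiliary Facts}

A sum $\sum_t$ always runs over $t=0,\dots,T-1$. We use three elementary facts.
\begin{enumerate}
\item[(F1)] $\norm{x+y}^2\le2\norm x^2+2\norm y^2$.
\item[(F2)] The mean of $B$ independent copies of a random vector $X$ has variance at most $\E\norm X^2/B$. The same holds for $B$ uniform draws without replacement from a finite list, with $X$ a single draw.
\item[(F3)] If $y_t\ge0$ and $y_{t+1}\le(1-c)y_t+z_t$ for all $t$, then $c\sum_t y_t\le y_0+\sum_t z_t$. To see this, sum the inequalities $cy_t\le y_t-y_{t+1}+z_t$.
\end{enumerate}

\section{Proofs of Theorems}\label{s:proofs}

We keep the standing assumptions of Section~\ref{s:thm}, and $g_i^0=h_i^0$. For a tuple $v=(v_1,\dots,v_n)$ of random vectors, write
\[
\bar v:=\frac1n\sum_{i=1}^n v_i,\qquad |v|^2:=\frac1n\sum_{i=1}^n\E\norm{v_i}^2 .
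\]
Let $R_t:=\E\norm{x^{t+1}-x^t}^2$. Then $g^t-\nabla f(x^t)=\bar u^t+\bar e^t$ and $|\delta^t|^2\le\Lh^2R_t$. In round $t$, \emph{the past} means all randomness of earlier rounds. It determines $x^{t+1}$, $\delta^t$, $e^t$ and $u^t$. In each variant, all second moments are finite by induction on $t$.

\subsection{Standard Lemma in the Nonconvex Setting}

\begin{lemma}[\citealp{page}]\label{l:desc}
If $A\ge0$ and $\gamma\le(L+\sqrt A)^{-1}$, then
\[
\E f(x^{t+1})\le\E f(x^t)-\frac\gamma2\E\norm{\nabla f(x^t)}^2+\frac\gamma2\Big(\E\norm{g^t-\nabla f(x^t)}^2-AR_t\Big).
\]
\end{lemma}
\begin{proof}
Smoothness gives $f(x^{t+1})\le f(x^t)-\gamma\inp{\nabla f(x^t)}{g^t}+\frac L2\norm{x^{t+1}-x^t}^2$. Substitute
\[
2\inp{\nabla f(x^t)}{g^t}=\norm{\nabla f(x^t)}^2+\gamma^{-2}\norm{x^{t+1}-x^t}^2-\norm{g^t-\nabla f(x^t)}^2
\]
and use $\gamma^{-1}(\gamma^{-1}-L)\ge A$.
\end{proof}

\subsection{Generic Lemmas}

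\begin{lemma}[Orthogonality]\label{l:comp}
For all $t$ and $i\ne j$, we have $\E\inp{u_i^t}{u_j^t}=0$. Moreover,
\begin{equation}\label{r:u}
\E\norm{\bar u^{t+1}}^2\le(1-a)\,\E\norm{\bar u^t}^2+\frac{2\omega}{np}|k^{t+1}|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Consider \eqref{e:u}. Given the past, $k^{t+1}$ and $\chi^t$, the vectors $\zeta_i^t$ are independent and centered, with second moments at most $\omega\norm{y_i^t}^2$. Also, $\chi^t$ is independent of $(u^t,y^t)$. For $i\ne j$, this gives
\[
\E\inp{u_i^{t+1}}{u_j^{t+1}}=\E\Big[\Big(1-\frac ap\chi_i^t\Big)\Big(1-\frac ap\chi_j^t\Big)\Big]\,\E\inp{u_i^t}{u_j^t}.
\]
Since $u^0=0$, the first claim follows by induction. Thus $\E\norm{\bar u^t}^2=|u^t|^2/n$ for all $t$. For $i=j$, the same facts and (F1) give
\[
|u^{t+1}|^2\le\Big(1-2a+\frac{a^2}{p}\Big)|u^t|^2+\frac\omega p|k^{t+1}-au^t|^2
\le\Big(1-2a+\frac{(2\omega+1)a^2}{p}\Big)|u^t|^2+\frac{2\omega}{p}|k^{t+1}|^2 .
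\]
The last bracket equals $1-a$. Divide by $n$.
\end{proof}

The next two lemmas use only the following form of the increments. We verify it for each variant in Sections \ref{s:first}--\ref{s:last}.

\begin{assumption}\label{a:form}
The increments are drawn independently of $\chi^t$ and of the compressors of round $t$, and
\[
k_i^{t+1}=s_i^t+\eta_i^t,\qquad s_i^t:=\delta_i^t-\beta^te_i^t .
\]
The scalar $\beta^t$ is drawn with them, is independent of the past, and satisfies $\E\beta^t=b$ and $\E(\beta^t)^2=\tau b$ for a constant $\tau\le\frac{p}{2-p}$. Given the past and $\beta^t$, the vectors $\eta_1^t,\dots,\eta_n^t$ are independent and centered.
\end{assumption}

In particular, $|k^{t+1}|^2=|s^t|^2+|\eta^t|^2$.

\begin{lemma}[Oracle error]\label{l:or}
Let Assumption~\ref{a:form} hold, and put $\Gamma_{ij}:=\E[\chi_i^t\chi_j^t]/p^2-1$. For all $i,j\in[n]$,
\begin{equation}\label{e:gram}
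\E\inp{e_i^{t+1}}{e_j^{t+1}}=(1-2b+\tau b)\,\E\inp{e_i^t}{e_j^t}+\Gamma_{ij}\,\E\inp{s_i^t}{s_j^t}+\frac{\mathbf 1\{i=j\}}{p}\,\E\norm{\eta_i^t}^2 .
\end{equation}
Consequently,
\begin{equation}\label{r:e}
\E\norm{\bar e^{t+1}}^2\le(1-b)\,\E\norm{\bar e^t}^2+\frac{q|s^t|^2+|\eta^t|^2}{np}.
\end{equation}
\end{lemma}
\begin{proof}
Line 4 of Algorithm~\ref{alg} can be written as
\[
e_i^{t+1}=(1-\beta^t)e_i^t+\Big(\frac{\chi_i^t}{p}-1\Big)s_i^t+\frac{\chi_i^t}{p}\eta_i^t .
\]
Reveal the past and $\beta^t$, then $\chi^t$, then $\eta^t$. The three terms are determined at these three stages, and each of the last two is centered given the earlier stages. Hence terms of different kinds are orthogonal in expectation, also across nodes, and \eqref{e:gram} follows.

By Assumption~\ref{a:pp}, $\Gamma=\frac qp I-\big(1-\frac{\paa}{p^2}\big)\mathbf 1\mathbf 1^\top\preceq\frac qpI$. Averaging \eqref{e:gram} over all $n^2$ pairs and using $\tau\le1$ gives \eqref{r:e}.
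\end{proof}

\begin{lemma}[Size of the increments]\label{l:inc}
Under Assumption~\ref{a:form},
\[
\sum_t|s^t|^2\le2\tau|e^0|^2+\sum_t\big(4|\delta^t|^2+2|\eta^t|^2\big).
\]
This holds for any joint law of the indicators $\chi_1^t,\dots,\chi_n^t$ with mean $p$, and for any points $x^{t+1}$ determined by the past.
\end{lemma}
\begin{proof}
By (F1),
\begin{equation}\label{e:s}
|s^t|^2\le2|\delta^t|^2+2\tau b|e^t|^2 .
\end{equation}
Average \eqref{e:gram} over the diagonal, where $\Gamma_{ii}=\frac{1-p}{p}$ whatever the joint law is, and insert \eqref{e:s}. The coefficient of $|e^t|^2$ becomes $1-2b+\tau b\,\frac{2-p}{p}\le1-b$, so
\begin{equation}\label{r:loc}
|e^{t+1}|^2\le(1-b)|e^t|^2+\frac{2(1-p)|\delta^t|^2+|\eta^t|^2}{p}
\le(1-b)|e^t|^2+\frac{|\delta^t|^2+|\eta^t|^2}{\tau}.
\end{equation}
The second step uses $\frac1\tau\ge\frac{2-p}{p}$. Now (F3) gives $\tau b\sum_t|e^t|^2\le\tau|e^0|^2+\sum_t(|\delta^t|^2+|\eta^t|^2)$. Substitute this into the sum of \eqref{e:s} over $t$.
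\end{proof}

The lemmas combine into one statement that covers every variant. Put
\[
P:=4W+\frac{2q}{npb},\qquad Q:=4W+\frac{2}{npb},\qquad\text{so that } P\le Q.
\]

\begin{theorem}\label{t:gen}
Let Assumption~\ref{a:form} hold, and let $\sum_t|\eta^t|^2\le\ell^2\sum_tR_t+T\nu^2$ for some constants $\ell,\nu$ and every $T$. If $\gamma\le\big(L+[4P\Lh^2+3Q\ell^2]^{1/2}\big)^{-1}$, then
\[
\E\norm{\nabla f(\widehat x^T)}^2\le\frac1T\Big[\frac{2\Delta_0}{\gamma}+\frac2b\norm{\bar e^0}^2+2\tau P|e^0|^2\Big]+3Q\nu^2 .
\]
\end{theorem}
\begin{proof}
Let $A:=4P\Lh^2+3Q\ell^2$. We apply (F1), then (F3) to \eqref{r:u} and \eqref{r:e}, and then Lemma~\ref{l:inc}. Since $\frac{2\omega}{npa}=2W$ and $P\le Q$,
\begin{align*}
\sum_t\E\norm{g^t-\nabla f(x^t)}^2
&\le2\sum_t\E\norm{\bar u^t}^2+2\sum_t\E\norm{\bar e^t}^2\\
&\le\frac2b\norm{\bar e^0}^2+\sum_t\big(P|s^t|^2+Q|\eta^t|^2\big)\\
&\le\frac2b\norm{\bar e^0}^2+2\tau P|e^0|^2+\sum_t\big(4P|\delta^t|^2+3Q|\eta^t|^2\big)\\
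&\le\frac2b\norm{\bar e^0}^2+2\tau P|e^0|^2+A\sum_tR_t+3QT\nu^2 .
\end{align*}
Sum Lemma~\ref{l:desc} over $t$ and insert this bound. The terms $A\sum_tR_t$ cancel. It remains to use $f(x^T)\ge f^*$ and divide by $\gamma T/2$.
\end{proof}

\begin{remark}
The joint law of participation entered only through $\Gamma\preceq\frac qpI$. So Theorem~\ref{t:gen} holds for any law with marginals $p$ and any $q$ that satisfies this inequality, with $2P+Q$ in place of $3Q$ if $q>1$. The compression term $W$ keeps its factor $1/n$ even if all nodes go offline together.
\end{remark}

\subsection{Proof for \alg{DASHA-PP}}\label{s:first}

\begin{proof}[Proof of Theorem~\ref{t:grad}]
Assumption~\ref{a:form} holds with $\beta^t=\tau=b$ and $\eta^t=0$. Apply Theorem~\ref{t:gen} with $\ell=\nu=0$ and $e^0=0$. Since $b\ge p/2$, we have $4P\le16W+\frac{16q}{np^2}$.
\end{proof}

\subsection{Proof for \alg{DASHA-PP-PAGE}}

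\begin{proof}[Proof of Theorem~\ref{t:page}]
When the coin selects full gradients, let $\beta^t=b/\ppage$ and $\eta_i^t=0$. Otherwise, let $\beta^t=0$ and $\eta_i^t=\frac1B\sum_{j\in I_i^t}\delta_{ij}^t-\delta_i^t$. Then Assumption~\ref{a:form} holds with $\tau=b/\ppage=\frac{p}{2-p}$. By (F2),
\[
|\eta^t|^2\le\ell^2R_t,\qquad \ell^2:=\frac{(1-\ppage)L_{\max}^2}{B}.
\]
Apply Theorem~\ref{t:gen} with $\nu=0$ and $e^0=0$. Since $b\ge p\,\ppage/2$,
\[
4P\Lh^2+3Q\ell^2\le W(16\Lh^2+12\ell^2)+\frac{16q\Lh^2+12\ell^2}{np^2\ppage}.\qedhere
\]
\end{proof}

\subsection{Proof for \alg{DASHA-PP-FINITE-MVR}}

\begin{proof}[Proof of Theorem~\ref{t:fmvr}]
The updates \eqref{e:table} preserve $h_i^t=\frac1m\sum_jh_{ij}^t$, so $\frac1m\sum_js_{ij}^t=\delta_i^t-be_i^t$. Thus Assumption~\ref{a:form} holds with $\beta^t=\tau=b\le\frac{p}{2-p}$, and $\eta_i^t$ is the sampling error of the mini-batch.

The second update in \eqref{e:table} is line 4 of the gradient variant for $nm$ ``nodes'' $(i,j)$ that participate with probability $p':=pB/m$. Their momentum is $b=\frac{p'}{2-p'}$, and they have no noise and no initial error. By (F2), and then by Lemma~\ref{l:inc} for these nodes,
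\[
\sum_t|\eta^t|^2\le\frac1B\sum_t\frac{1}{nm}\sum_{i,j}\E\norm{s_{ij}^t}^2
\le\frac4B\sum_t\frac{1}{nm}\sum_{i,j}\E\norm{\delta_{ij}^t}^2
\le\frac{4L_{\max}^2}{B}\sum_tR_t .
\]
Apply Theorem~\ref{t:gen} with $\ell^2=4L_{\max}^2/B$, $\nu=0$ and $e^0=0$. Since $b\ge\frac{pB}{2m}$,
\[
4P\Lh^2+3Q\ell^2\le W\Big(16\Lh^2+\frac{48L_{\max}^2}{B}\Big)+\frac{m}{np^2B}\Big(16q\Lh^2+\frac{48L_{\max}^2}{B}\Big).\qedhere
\]
\end{proof}

\subsection{Proof for \alg{DASHA-PP-MVR}}\label{s:last}

\begin{proof}[Proof of Theorem~\ref{t:mvr}]
Assumption~\ref{a:form} holds with $\beta^t=\tau=b$. Given the past, $\eta_i^t$ is the mean of $B$ independent copies of the centered vector
\[
b\big(\nabla f_i(x^{t+1};\xi)-\nabla f_i(x^{t+1})\big)+(1-b)\big(\nabla f_i(x^{t+1};\xi)-\nabla f_i(x^t;\xi)-\delta_i^t\big).
\]
By (F1), (F2) and Assumptions \ref{a:var} and \ref{a:mss},
\[
|\eta^t|^2\le\ell^2R_t+\nu^2,\qquad \ell^2:=\frac{2(1-b)^2L_\sigma^2}{B},\qquad \nu^2:=\frac{2b^2\sigma^2}{B}.
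\]
Theorem~\ref{t:gen} gives the claim, because
\begin{gather*}
4P\Lh^2+3Q\ell^2=\Big(16W+\frac{8q}{npb}\Big)\Lh^2+\Big(24W+\frac{12}{npb}\Big)\frac{(1-b)^2L_\sigma^2}{B},\\
2\tau P=8bW+\frac{4q}{np},\qquad 3Q\nu^2=\Big(24b^2W+\frac{12b}{np}\Big)\frac{\sigma^2}{B}.\qedhere
\end{gather*}
\end{proof}

\section{Analysis under the Polyak-\L ojasiewicz Condition}\label{s:pl}

The linear rates follow from the same recursions, summed with geometric weights. We keep the setting of Section~\ref{s:proofs}.

\begin{theorem}\label{t:pl}
Suppose that $\norm{\nabla f(x)}^2\ge2\mu(f(x)-f^*)$ for all $x$, where $\mu>0$ and $f^*=\inf f$. Let Assumption~\ref{a:form} hold with $|\eta^t|^2\le\ell^2R_t+\nu^2$ for all $t$. If
\[
\gamma\le\min\Big\{\big(L+[12P\Lh^2+10Q\ell^2]^{1/2}\big)^{-1},\ \frac{a}{2\mu},\ \frac{b}{2\mu}\Big\},
\]
then
\[
\E f(x^T)-f^*\le(1-\gamma\mu)^T\Big(\Delta_0+\frac{2\gamma}{b}\norm{\bar e^0}^2+4\gamma\tau P|e^0|^2\Big)+\frac{5Q\nu^2}{\mu}.
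\]
\end{theorem}
\begin{proof}
Let $\rho:=1-\gamma\mu$, $A:=12P\Lh^2+10Q\ell^2$, and $\mathcal S[y_t]:=\sum_t\rho^{T-1-t}y_t$. For $c\ge2\gamma\mu$, the hypothesis of (F3) implies $\frac c2y_t\le\rho y_t-y_{t+1}+z_t$, and so $\frac c2\mathcal S[y_t]\le\rho^Ty_0+\mathcal S[z_t]$. Applying this to \eqref{r:loc} and using \eqref{e:s}, we get
\[
\mathcal S\big[|s^t|^2\big]\le4\tau\rho^T|e^0|^2+\mathcal S\big[6|\delta^t|^2+4|\eta^t|^2\big].
\]
Applying it to \eqref{r:u} and \eqref{r:e}, and using $\mathcal S[1]\le\frac{1}{\gamma\mu}$, we get
\begin{align*}
\mathcal S\big[\E\norm{g^t-\nabla f(x^t)}^2\big]
&\le\frac{4\rho^T}{b}\norm{\bar e^0}^2+2\,\mathcal S\big[P|s^t|^2+Q|\eta^t|^2\big]\\
&\le\rho^T\Big(\frac4b\norm{\bar e^0}^2+8\tau P|e^0|^2\Big)+A\,\mathcal S[R_t]+\frac{10Q\nu^2}{\gamma\mu}.
\end{align*}
Lemma~\ref{l:desc} and the Polyak-\L ojasiewicz condition give
\[
\E f(x^T)-f^*\le\rho^T\Delta_0+\frac\gamma2\,\mathcal S\big[\E\norm{g^t-\nabla f(x^t)}^2-AR_t\big].
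\]
Combine the last two bounds.
\end{proof}

Theorems 8--10 of \citet{dashapp} follow by inserting the values of $\tau$, $\ell$ and $\nu$ from Section~\ref{s:proofs}. In the format of Table~\ref{t:cmp}, our stepsize constants are $(48,48)$ for the gradient and \alg{PAGE} variants and $(80,40)$ for \alg{MVR}. Theirs are $(200,48)$ and $(200,40)$. In the gradient setting, their condition $\gamma\le\frac{a}{4\mu}$ implies our last two conditions, because $a\le p\le2b$. For \alg{MVR}, we have
\[
4\gamma\tau P=\gamma\Big(16bW+\frac{8q}{np}\Big),\qquad
5Q\nu^2=\Big(40b^2W+\frac{20b}{np}\Big)\frac{\sigma^2}{B},
\]
and their bound is the same with $40bW$ and $100b^2W$ in place of $16bW$ and $40b^2W$.

\end{document}
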